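# Min–Max Loss Reweighting Nearly Squares the Worst-Case Sample Complexity of Full-Batch Gradient Descent under Smooth Convex Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic loss-based reweighting, as implemented by Sow et al. (2025), rescales the losses in a batch by their minimum and maximum and turns the results into sample weights. Its existing theory bounds the training loss. We determine its worst-case population risk, up to logarithmic factors, for full-batch gradient descent on $M$ independent samples. The losses are nonnegative, convex and $L$-smooth with a common zero, and step sizes are at most $1/L$. In this setting uniform weights achieve risk $O(1/M)$. For each of the rules LinUpper, Quadratic and Extremes, and every large $M$, we construct a distribution on which both the last and the averaged iterate have risk at least $M^{-1/2}/\mathrm{polylog}(M)$ with high probability. This holds simultaneously for all step-size schedules, all stopping times, and all temperature schedules in a fixed compact subset of $(0,\infty)$. The averaged iterate attains this rate up to logarithms. On a second distribution, the training horizon that is optimal for uniform weights gives risk at least $1/\mathrm{polylog}(M)$. For LinUpper the cause is the normalization: with fixed endpoints and suitable step sizes, the rate $O(1/M)$ returns.

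## 1 Introduction

Sample losses are computed in every forward pass, so using them to reweight a batch costs almost nothing. Sow et al. (2025) propose three such rules for language model pretraining. Their main rule, LinUpper, lowers the weights of low-loss samples.

Their Theorem 1 studies full gradient descent on $M$ smooth convex losses with a common minimizer. If no weight exceeds $2/M$, the training loss of the averaged iterate is at most $O(1/T)$ plus a correction term. Favoring large loss gaps makes this term nonpositive. The authors also present the cap $2/M$ as protection against overfitting to outliers.

Uniform weights have a second guarantee in this setting: after $M$ steps of size $1/L$, the population risk is $O(1/M)$. It is natural to expect the same from a rule that changes each weight by a small factor. This leads to our question:

*Does the guarantee for loss-based reweighting extend from the training loss to the population risk?*

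A lower bound faces two difficulties. The weights cannot be chosen adversarially, because a fixed formula computes them from the losses. Also, a gradient step with given weights is nonexpansive, which rules out the usual nonsmooth overfitting constructions.

Our results concern full-batch training under smooth convex interpolation with step sizes at most $1/L$.

**A Lower Bound That Tuning Cannot Remove.** Our main result is that each of the three rules has worst-case risk at least $M^{-1/2}/\mathrm{polylog}(M)$, for both the last and the averaged iterate. For a given rule, temperature range and large $M$, one distribution defeats every schedule and stopping time. Selecting these on a validation set therefore does not help. The result also holds for every positive, continuous, nonconstant function of the min–max normalized loss, however close it is to a constant.

**Tightness.** The averaged iterate achieves risk $O(\log M/\sqrt M)$ with early stopping. Up to logarithms, the sample size needed for risk $\epsilon$ thus rises from $1/\epsilon$ to $1/\epsilon^2$.

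**The Role of the Normalization.** The pseudocode of Sow et al. takes the normalization endpoints as inputs, while their reference implementation recomputes them from each batch. Our lower bound is for the implementation. With fixed endpoints and suitable step sizes, LinUpper has expected risk $O(1/M)$.

## 2 Related work

**Sample-Level Reweighting.** Loshchilov & Hutter (2015) and Katharopoulos & Fleuret (2018) prioritize samples by loss or gradient size to speed up training. Sow et al. (2025) introduce the rules studied here and bound their optimization error. Nikolakakis et al. (2023b) give sharp generalization bounds for batch schedules that do not depend on the data. Loss-based weights fall outside that class.

**Generalization in Convex Optimization.** Stability arguments give the rate $O(1/M)$ for gradient methods under smooth interpolation (Lei & Ying, 2020; Schliserman & Koren, 2022; Nikolakakis et al., 2023a). Zhang et al. (2023) prove a matching lower bound. Without smoothness, gradient descent can overfit (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Burla & Livni, 2026).

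The closest result in the smooth interpolating setting is due to Schliserman et al. (2025). They show that sharpness-aware methods can overfit, with lower bounds that depend on the step size and perturbation radius. Their construction steers the perturbed points at which gradients are evaluated. Here all gradients are evaluated at the current iterate, and the bound persists as the step size tends to zero.

**Techniques.** Losses that penalize a codeword only on unseen samples come from Feldman (2016). Schliserman et al. (2024) store information about the training set in the iterate. We also use clocked registers for simulating discrete maps by flows (Branicky, 1995), sliding-mode feedback (Utkin, 1977), and a variant of repeat–accumulate codes (Divsalar et al., 1998). Our contribution is to make a fixed reweighting rule carry out this computation on smooth convex losses. The upper bound combines two standard tools, Maurey sampling (Pisier, 1981) and sample compression (Littlestone & Warmuth, 1986). It has the form of an optimistic rate (Srebro et al., 2010).

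## 3 Preliminaries: Loss-based reweighting & Goal

Let $\mathbf x_1,\dots,\mathbf x_M$ be independent samples from a distribution. Write
$$f_i(\theta)=f(\mathbf x_i;\theta),\qquad \widehat F=\frac1M\sum_{i=1}^M f_i,\qquad F(\theta)=\mathbb E_{\mathbf x}f(\mathbf x;\theta).$$
The initial point $\theta^0$ is fixed.

**Assumption 1** (Convexity and smoothness). Every $f(\mathbf x;\cdot):\mathbb R^d\to[0,\infty)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Interpolation). There is a $\theta^*$ with $\|\theta^0-\theta^*\|\le R$ and $f(\mathbf x;\theta^*)=0$ for every $\mathbf x$.

Reweighted gradient descent is the iteration
$$\theta^{t+1}=\theta^t-\eta_t\sum_{i=1}^M w_{i,t}\nabla f_i(\theta^t),\qquad 0<\eta_t\le\frac1L,\tag{1}$$
where the weights are nonnegative and sum to one. Its horizon and averaged iterate are
$$\tau_T=L\sum_{t<T}\eta_t,\qquad \bar\theta^T=\frac{\sum_{t<T}\eta_t\theta^t}{\sum_{t<T}\eta_t}.$$

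A *profile* is a function $\Phi:[0,1]\to[1,\kappa]$. Min–max reweighting with profiles $\Phi_t$ uses
$$a_{i,t}=\frac{f_i(\theta^t)-\min_j f_j(\theta^t)}{\max_j f_j(\theta^t)-\min_j f_j(\theta^t)},\qquad w_{i,t}=\frac{\Phi_t(a_{i,t})}{\sum_j\Phi_t(a_{j,t})}.\tag{2}$$
If all losses are equal, the weights are uniform. At temperature $r$, the rules implemented by Sow et al. have the following profiles:

- **LinUpper:** $\Phi(a)=\exp(\min\{2a,1\}/r)$.
- **Quadratic:** $\Phi(a)=\exp(4a(1-a)/r)$.
- **Extremes:** $\Phi(a)=\exp(|2a-1|/r)$.

To cover temperature annealing, we let $\Phi_t$ vary within a class.

**Definition 1.** A class $\mathcal P$ of profiles with a common $\kappa$ is *responsive* if there are nonempty open intervals $I_-,I_+\subset(0,1)$ such that
$$\sup_{\Phi\in\mathcal P,\ a\in I_-}\frac{\Phi(a)}{\Phi(0)}<\inf_{\Phi\in\mathcal P,\ a\in I_+}\frac{\Phi(a)}{\Phi(0)}.$$

A single continuous nonconstant profile forms a responsive class. So does each of the three rules when $r$ ranges over any $[r_1,r_2]\subset(0,\infty)$. For LinUpper and Quadratic, take $I_-=(0,r_1/(8r_2))$ and $I_+=(0.4,0.6)$. For Extremes, exchange these intervals.

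Our goal is to find the best bound on $F$ that (1)–(2) can guarantee independently of the dimension.

## 4 Approach

### 4.1 Technical Challenge: The Rule Is Fixed and Sees Only Losses

A cap on the weights limits how much one sample contributes to the gradient. It does not limit how much that sample affects the other weights. In (2), a single sample can set the maximum and thereby change a constant fraction of the total weight.

This influence passes through one scalar, whereas our overfitting construction must record many bits about the sample. The bits must therefore be read in sequence, using a clock generated by the dynamics. Smoothness adds a further requirement. For a loss to distinguish a seen sample from an unseen one, datasets that differ in one bit must lead to distant parameters. We achieve this by making the dynamics compute an error-correcting code.

### 4.2 A Lower Bound for Min–Max Reweighting

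**Theorem 1.** There is an absolute constant $C$ such that the following holds for every responsive class $\mathcal P$ and all $M\ge M_0(\mathcal P)$. Let $L,R>0$, and let $B$ be an integer with $\log^2M\le B\le M/\log^CM$.

Then there are a problem satisfying Assumptions 1 and 2 in dimension $O(B\log M)$ and a number $\tau_*\in[B,\,B\log^CM]$ with the following property. With probability at least $1-1/M$, every run of (1)–(2) with $\Phi_t\in\mathcal P$, every $T\ge1$, and both outputs $\theta\in\{\theta^T,\bar\theta^T\}$ satisfy
$$F(\theta)\ge\frac{LR^2}{\log^CM}\cdot\begin{cases}1/B,&\tau_T\le\tau_*,\\[2pt] B/M,&\tau_T>\tau_*.\end{cases}$$

*Proof.* See Appendix A.1.

Taking $B=\lceil\sqrt M\rceil$ and $B=\lfloor M/\log^{C+1}M\rfloor$ gives two consequences.

**Corollary 1.** Let $\mathcal P$ be responsive and $M$ sufficiently large. Each statement below holds with probability at least $1-1/M$ on some problem satisfying Assumptions 1 and 2. Both apply to all runs and outputs covered by Theorem 1.

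(i) At every horizon, $F(\theta)\ge LR^2/(2\sqrt M\log^CM)$.

(ii) At every horizon $\tau_T\ge M$, $F(\theta)\ge LR^2/\log^{2C+2}M$.

These bounds apply in the favorable case of Sow et al.'s theorem. For LinUpper with $r\ge1/\log2$, all weights are at most $2/M$. The correction term
$$\delta^t=\sum_i\Big(\frac1M-w_{i,t}\Big)f_i(\theta^t)$$
is also nonpositive at every step, by Chebyshev's sum inequality.

The construction has four parts.

- **Control.** Two common sample types carry almost all the weight. Rare types set the maximum loss and so control the balance between the common types. Feedback makes this control insensitive to the temperature.
- **Computation.** The control drives an oscillator and two registers. They read which of $B$ rare types occur in the training set and compute a codeword.
- **Memory.** Additional coordinates record the states visited by the registers.
- **Penalty.** Each of the $B$ rare types penalizes the codewords that declare it absent. These penalties vanish on the training set during the computation, but they contribute to the population risk.

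## 5 Analysis of Loss-based Reweighting on Population Risk

We next show that the exponent $1/2$ is correct.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $M\ge3$. With probability at least $1-1/M$, every run of (1), every $T$, and every convex combination $\theta$ of $\theta^0,\dots,\theta^T$ satisfy
$$F(\theta)\le192\,\widehat F(\theta)+C'LR^2\,\frac{(1+\tau_T)\log^2M}{M},$$
where $C'$ is an absolute constant. For the weights (2), we also have $\widehat F(\bar\theta^T)\le\kappa LR^2/(2\tau_T)$.

*Proof.* See Appendix A.2.

For fixed $\kappa$, stopping at $\tau_T\asymp\sqrt M/\log M$ gives $F(\bar\theta^T)=O(LR^2\log M/\sqrt M)$. This matches Corollary 1(i) up to logarithms.

**Fixed endpoints restore the fast rate.** Part (i) below is the known bound for uniform weights (Nikolakakis et al., 2023a; Zhang et al., 2023). We include its short proof because part (ii) reduces to it.

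**Proposition 1.** Let Assumptions 1 and 2 hold.

(i) Uniform weights with $\eta_t=1/L$ give $\mathbb EF(\bar\theta^M)\le5LR^2/M$.

(ii) Let $\Phi$ be a nondecreasing $K$-Lipschitz profile, and fix $D>0$. Put $L'=(\kappa+2K)L$ and run
$$\theta^{t+1}=\theta^t-\frac1{L'M}\sum_i\Phi\big(\min\{1,f_i(\theta^t)/D\}\big)\nabla f_i(\theta^t).$$
Then the arithmetic mean of $\theta^0,\dots,\theta^{M-1}$ has expected risk at most $5L'R^2/M$.

*Proof.* See Appendix A.3.

The update in (ii) is a run of (1) with normalization endpoints $0$ and $D$, where the denominator of the weights is absorbed into the step size. Theorem 1 allows such data-dependent step sizes. For LinUpper, the gap between the two rates therefore comes from recomputing the endpoints.

## 6 Conclusion

Under smooth convex interpolation, full-batch min–max reweighting with steps at most $1/L$ has best worst-case risk $M^{-1/2}$ up to logarithms, compared with $M^{-1}$ for uniform weights. Thus a weight cap and a nonpositive correction term do not preserve the population guarantee of gradient descent.

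This is an asymptotic worst-case result. The hard distribution depends on $M$ and on the profile class, and the logarithmic factors are large. The construction also relies on reusing the full training set. It gives no lower bound for single-pass pretraining, and it leaves open the case of many epochs with small batches.

# Appendix

## A Proofs

We begin with standard facts.

**Lemma 1.** Let $h\ge0$ be convex and $L$-smooth with $h(\theta^\circ)=0$, and let $0<\eta\le1/L$. Then $\|\nabla h\|^2\le2Lh$, and $\sqrt h$ is $\sqrt{L/2}$-Lipschitz. The map $\theta\mapsto\theta-\eta\nabla h(\theta)$ is nonexpansive, and
$$\|\theta-\eta\nabla h(\theta)-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2-2\eta h(\theta).\tag{3}$$

*Proof.* By Nesterov (2004, Theorem 2.1.5),
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2.$$
Taking $x=\theta^\circ$ gives the gradient bound, and hence the Lipschitz bound. Adding the inequality to its version with $x,y$ exchanged gives cocoercivity, and hence nonexpansiveness. Taking $y=\theta^\circ$ and expanding the square gives (3). ∎

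### A.1 Lower Bound

Put $m=\lceil\log_2M\rceil$. Throughout this section, $M$ is sufficiently large in terms of $\mathcal P$, and constants in $O(\cdot)$ depend only on $\mathcal P$. We write $\mathrm{poly}(m)$ for a quantity bounded by a power of $m$ with an absolute exponent. These exponents do not depend on $B$. The constant $C$ of Theorem 1 is chosen last.

It suffices to construct a problem for one pair $L,R$. Rescaling the parameters and the losses then gives any other pair, while preserving (2) and the products $L\eta_t$.

By responsiveness, there are constants $\bar w\in(0,1)$ and $c>0$ such that, for all $\Phi\in\mathcal P$,
$$\frac{\Phi(a)}{\Phi(0)+\Phi(a)}\ \begin{cases}\le\bar w-7c,&a\in I_-,\\ \ge\bar w+7c,&a\in I_+.\end{cases}\tag{4}$$
Let $a_\pm$ be the midpoints of $I_\pm$. Fix a smooth monotone function $\vartheta$ equal to $a_-$ on $(-\infty,-1]$ and to $a_+$ on $[1,\infty)$.

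#### A.1.1 The distribution and the code

The sample types are $\mathrm{low},\mathrm{mid},0,1,\dots,B$. We call $0,\dots,B$ *rare*. Type $0$ has probability $B/(8M)$, and each type $1,\dots,B$ has probability $1/(8M)$. The types low and mid share the remaining probability equally.

We work on the event that:

- type $0$ occurs;
- at most $B/2$ samples are rare;
- the fraction of low samples is within $M^{-1/4}$ of its mean.

By the Chernoff and Hoeffding bounds, this event fails with probability at most
$$e^{-B/8}+e^{-B/12}+2e^{-2\sqrt M}\le1/M.$$
On the event, low and mid each make up a fraction $1/2+o(1)$ of the sample. Let $b\in\{0,1\}^B$ indicate which of the types $1,\dots,B$ occur. At least $B/2$ entries of $b$ are zero. The analysis of the runs will be deterministic on this event.

**Lemma 2.** Let $N=\lceil8B\log(4B)\rceil$. There are indices $i_1,\dots,i_N\in[B]$ such that the parities
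$$\pi_n(b)=b_{i_1}\oplus\dots\oplus b_{i_n}$$
of any two distinct bit vectors differ for more than $N/4$ values of $n\in[N]$.

*Proof.* Choose the indices independently and uniformly. Fix a nonzero difference vector $e$ of Hamming weight $\ell$. The process $X_n=\pi_n(e)$ starts at $0$ and flips at each step with probability $\lambda=\ell/B$. Since $1-\lambda/2\le e^{-\lambda/2}$ and $1+\lambda\le e^\lambda$, the process
$$2^{-X_n}\exp\Big(\frac{\lambda n}2-\frac{3\lambda}2\sum_{j<n}X_j\Big)$$
is a supermartingale. Markov's inequality gives
$$\mathbb P\Big(\sum_{j<N}X_j\le N/4\Big)\le2e^{-\lambda N/8}\le2(4B)^{-\ell}.$$
There are at most $B^\ell$ vectors of weight $\ell$, so the total failure probability is at most $2/3$. ∎

Fix such indices, independently of the sample. Define an automaton on $\mathcal S=\{0,\dots,N\}\times\{0,1\}^2$ by
$$\mathrm{next}_b(n,e,e')=(n+1,\ e\oplus e',\ b_{i_{n+1}})\qquad(n<N).$$
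States with $n=N$ are fixed points. Let $s_n(b)$ be the state after $n$ transitions from $s_0=(0,0,0)$. Call these states *visited*.

For $n\le N$, the last two components of $s_n(b)$ have parity $\pi_n(b)$. Hence
$$b'\ne b\quad\Longrightarrow\quad s_n(b')\text{ is visited for at most }3N/4\text{ values of }n\in[N].\tag{5}$$

Since $4(N+1)\le2^m$, we may identify states with distinct vectors in $\{\pm1\}^m$. The first $m-1$ coordinates encode $(n,e)$. The last coordinate is $\operatorname{sign}(a_--a_+)$ if $e'=1$, and has the opposite sign if $e'=0$.

#### A.1.2 The losses

We use the following variables.

| Variable | Role |
|---|---|
| $p\in\mathbb R^2$ | oscillator |
| $z=(z',z'')\in\mathbb R^m\times\mathbb R^m$ | two registers |
| $\sigma\in\mathbb R$ | running average of the control |
| $\zeta\in\mathbb R$ | cancels the value of a convexifying term |
| $y\in\mathbb R^{\mathcal S}$ | memory |
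| $v\in\mathbb R$ | direction toward the common zero |

Write $\xi=(p,z,\sigma,\zeta)$.

**Gates and targets.** Write $p=\|p\|(\sin\omega,\cos\omega)$. Starting at $\omega=0$, divide the circle into $2m+1$ equal sectors, numbered $0,\dots,2m$.

For $1\le j\le2m$, choose a smooth gate $\chi_j(p)\in[0,1]$ that vanishes near the origin and outside the middle three quarters of sector $j$. Require $\chi_j=1$ on the middle two thirds of that sector when $\|p\|\ge1/2$. The gates can be chosen with first derivatives $O(m)$ and second derivatives $O(m^2)$.

Fix a smooth $\varpi:\mathbb R\to[0,1]$ equal to $0$ below $1/4$ and to $1$ above $1/2$. The functions $\Pi_s(x)=\prod_{l=1}^m\varpi(s_lx_l)$, for $s\in\mathcal S$, have disjoint supports. For each bit vector $b$, define
$$G^b(z)=\Big(\sum_s\Pi_s(z'')\,\mathrm{next}_b(s),\ \sum_s\Pi_s(z')\,s\Big)\in[-1,1]^{2m},$$
and put
$$\bar u=(4-\|p\|^2)p_2,\qquad u^b=\bar u+m^{-2}\sum_j\chi_j(p)\big(G_j^b(z)-z_j\big),\qquad Z=m^4\sum_j\chi_j(p)z_j.$$

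Choose $\Lambda_1=\mathrm{poly}(m)$, with $\Lambda_1\ge m^4$, that bounds the values and first two derivatives of $Z$, $\bar uZ$ and every $u^b$ on $\|\xi\|\le3m$. This is possible because the $\Pi_s$ have disjoint supports. Set
$$\varepsilon=\Lambda_1^{-4},\qquad\rho=\varepsilon^8.$$
The parameter vector, in whose Euclidean metric gradient descent runs, is
$$\theta=(p_1,\ p_1+p_2,\ \varepsilon z,\ \varepsilon\sigma,\ \rho\zeta,\ \rho y,\ v).\tag{6}$$

**Control losses.** Let $\psi(x)=\int_0^x\min\{1,\max\{0,s\}\}\,ds$. This function is convex, nondecreasing and $1$-smooth. It vanishes for $x\le0$ and equals $x-1/2$ for $x\ge1$. Define
$$\begin{aligned}
Q&=\tfrac12p_2^2+\tfrac12(p_1+p_2)^2+\tfrac12\varepsilon^3\|z\|^2+\tfrac12\varepsilon\sigma^2,\\
V&=Q+\varepsilon^2\bar uZ+\rho\zeta+2\rho^2\psi\big((Q-\zeta)/\rho\big),\\
g&=-(p_1+p_2)-\varepsilon^2Z-\varepsilon\sigma,\qquad \Delta=(3+g)/c.
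\end{aligned}$$
Let $e_1,\dots,e_B$ be the unit bit vectors and let $e_0=0$. On $\|\xi\|\le3m$, set
$$\begin{aligned}
\varphi_{\rm low}&=V-\bar w\Delta,\qquad \varphi_{\rm mid}=\varphi_{\rm low}+\Delta,\\
\varphi_i&=\varphi_{\rm low}+\frac{\Delta}{\vartheta((u^{e_i}-\sigma)/\varepsilon)}+\varepsilon^{-6}(Q-\zeta)\qquad(0\le i\le B).
\end{aligned}\tag{7}$$
None of these functions depends on the sample.

**Lemma 3.** On $\|\xi\|\le m$, each function in (7) agrees with a globally convex function whose gradient is bounded by $\mathrm{poly}(m)$ and is $\mathrm{poly}(m)$-Lipschitz.

*Proof.* We first check convexity on $\|\xi\|\le3m$. The Hessian form of $Q$ is at least
$$\tfrac13\|dp\|^2+\varepsilon^3\|dz\|^2+\varepsilon\,d\sigma^2.$$
Both $Z$ and $\bar uZ$ are linear in $z$. Their contribution to the Hessian form of $\varphi_{\rm low}$ or $\varphi_{\rm mid}$ is therefore at most
$$O(\Lambda_1\varepsilon^2)\big(\|dp\|^2+\|dp\|\|dz\|\big)$$
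in absolute value. The Hessian of $Q$ dominates this because $\Lambda_1^2\varepsilon\to0$. All other terms of these two functions are affine or convex.

The fraction in (7) depends only on $(p,z,\sigma)$, and its Hessian has norm $O(m\Lambda_1^2\varepsilon^{-2})\le\varepsilon^{-3}$. In these variables the Hessian of $\varepsilon^{-6}Q$ is at least $\varepsilon^{-3}I$. Thus each $\varphi_i$ is also convex.

Choose $\Lambda=\mathrm{poly}(m)$ so that $\Lambda-1$ bounds the values, gradients and gradient Lipschitz constants of all the functions (7) on this ball. Put $H(\xi)=2\Lambda(\|\xi\|/m-2)$, and replace each $\varphi$ by $\varphi+\psi(H-\varphi)$.

The map $(x,x')\mapsto x+\psi(x'-x)$ is convex and nondecreasing in both arguments, so the new function is convex. It equals $\varphi$ on $\|\xi\|\le m$ and equals $H-1/2$ near $\|\xi\|=3m$. Extend it by $H-1/2$ outside the ball. The derivative bounds follow from the chain rule. ∎

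From now on, $\varphi_{\mathbf x}$ denotes this extension, and $\Lambda$ is as in the proof.

**Memory and penalties.** For $s\in\mathcal S$ and $b'\in\{0,1\}^B$, put
$$q_s(z)=\langle(s,s),z\rangle-2m+1,\qquad Y_{b'}(\theta)=\frac1N\sum_{n=1}^Ny_{s_n(b')}.$$
Define the closed convex sets
$$\mathcal K=\{\theta:y_s\ge q_s(z)\text{ for all }s\},\qquad \mathcal K_i=\{\theta:Y_{b'}(\theta)\le0.8\text{ whenever }b'_i=0\}.$$
Let
$$t_*=100N,\qquad\alpha=\frac{600\Lambda}{\rho\sqrt N},\qquad A=\Lambda+\alpha^2t_*.$$
The loss of a sample of type $\mathbf x$ is
$$f(\mathbf x;\theta)=\psi\big(\varphi_{\mathbf x}(\xi)+A-\alpha v\big)+\frac{m^2}2\operatorname{dist}(\theta,\mathcal K)^2+\frac12\sum_{i=1}^B\mathbf 1\{\mathbf x=i\}\operatorname{dist}(\theta,\mathcal K_i)^2.\tag{8}$$
Half the squared distance to a nonempty closed convex set is convex and $1$-smooth. Hence all losses are nonnegative, convex and $\mathrm{poly}(m)$-smooth in $\theta$.

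Initialize at
$$p=(0,1),\quad z=(s_0,s_0),\quad\sigma=3,\quad\zeta=Q-\rho/2,\quad y=0,\quad v=0.$$
Every loss vanishes at the point $\xi=0$, $y=0$, $v=(A+\Lambda)/\alpha$. Assumption 2 therefore holds with
$$R^2\le\mathrm{poly}(m)\,N.\tag{9}$$
The dimension is $O(N+m)=O(B\log M)$.

#### A.1.3 One step of the dynamics

Put $\beta=1/(200m)$. Call a point *regular* if
$$\big|\|p\|^2-1\big|\le0.1,\qquad\|z\|_\infty\le1+\beta,\qquad|\sigma-u^b|\le2\varepsilon,\qquad|Q-\zeta|\le2\rho,$$
all $y_s$ lie in $[0,1.01]$, and $y_s=0$ for every unvisited state $s$.

The initial point is regular. At a regular point, $|\sigma|\le4$, $\|\xi\|<m$ and $|g|\le2$.

The loss gradients at regular points are bounded by $\mathrm{poly}(m)$. We may therefore fix $L=\mathrm{poly}(m)$ so that Assumption 1 holds, $L\ge\max\{m^2,\alpha^2\}$, and one step from a regular point changes $\xi$ by at most $\rho^2$.

For the rest of A.1, we index iterates by $k$ and use $t$ for continuous time. Put $t_k=\sum_{l<k}\eta_l$, and interpolate the iterates linearly between these times. During a step, define the effective control
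$$U=(w_{\rm mid}-\bar w)/c,$$
where $w_{\rm mid}$ is the total weight of the mid samples. Note that $|U|\le1/c$.

**Lemma 4.** Suppose that $\theta^k$ is regular and its $v$-coordinate is at most $\alpha t_*$. With $u^b-\sigma$ evaluated at $\theta^k$,
$$u^b-\sigma\ge\varepsilon\ \Rightarrow\ U\ge6,\qquad u^b-\sigma\le-\varepsilon\ \Rightarrow\ U\le-6.\tag{10}$$
Throughout $(t_k,t_{k+1})$, we have $\dot v=\alpha$ and
$$\begin{aligned}
\dot p_1&=p_2+O(\varepsilon),\\
\dot p_2&=-p_1-3p_2+U+O(\varepsilon),\\
\dot z_j&=m^4\chi_j(p)(U-\bar u)+O(\varepsilon),\\
\varepsilon\dot\sigma&=U-\sigma+O(\varepsilon),\\
\rho\dot\zeta&=2\psi'\big((Q-\zeta)/\rho\big)-1+O(\varepsilon).
\end{aligned}\tag{11}$$
Moreover, with $\Gamma=m^2/(1+2m\rho^2/\varepsilon^2)$,
$$y_s^{k+1}=y_s^k+\eta_k\Gamma\,\big(q_s(z^k)-y_s^k\big)_+.\tag{12}$$

*Proof.* **Penalties.** Suppose type $i\ge1$ occurs. Then every $b'$ with $b'_i=0$ differs from $b$. By (5), $Y_{b'}\le1.01\cdot3/4<0.8$. Thus the last term of (8), and its gradient, vanish on every training sample.

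**Memory.** We have $q_s\le1.01$ for all $s$. For distinct states,
$$q_s+q_{s'}\le(4m-4)(1+\beta)-4m+2\le-1.98.$$
Hence at most one constraint of $\mathcal K$ is violated. If constraint $s$ is violated, all others have slack at least $1.98$.

In the metric (6), projection onto the half-space of constraint $s$ raises $y_s$ by $(q_s-y_s)/(1+2m\rho^2/\varepsilon^2)$. It changes each $z_j$ by $O(\rho^2/\varepsilon^2)$. The other constraints remain satisfied, so this is the projection onto $\mathcal K$. This proves (12) and shows that the memory term contributes $O(\varepsilon)$ to $\dot z_j$.

**Weights.** Every argument of $\psi$ in (8) is at least $1$, and the memory term is common to all samples. Differences between training losses therefore equal differences between the corresponding $\varphi_{\mathbf x}$.

We have $\Delta\ge1/c$, $\vartheta\le\max\{a_-,a_+\}<1$, and $\varepsilon^{-6}|Q-\zeta|\le2\varepsilon^2$. Thus low attains the minimum and a rare type attains the maximum.

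At a given point, at most one $\Pi_s(z'')$ is nonzero. So $u^b$ depends on at most one bit $b_i$. By our choice of sign in the state encoding, changing that bit from $0$ to $1$ cannot decrease $1/\vartheta((u^b-\sigma)/\varepsilon)$. Since type $0$ occurs, the maximum is therefore given by (7) with $u^b$ in place of $u^{e_i}$. The normalized loss of mid is
$$\vartheta\big((u^b-\sigma)/\varepsilon\big)+O(\varepsilon^2).$$
Together with (4) and the sample proportions, this proves (10).

**Velocities.** Rare samples have total weight at most $\kappa B/M$. The weighted gradient of the control losses is consequently
$$\nabla V+U\nabla g+O\big(\mathrm{poly}(m)B/M\big).$$
For $C$ large, the last term contributes $O(\varepsilon)$ to every velocity.

By (6), the velocity of $p$ is minus its partial gradient multiplied by $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$. For $z$ and $\sigma$ the multiplier is $\varepsilon^{-2}$, and for $\zeta$ it is $\rho^{-2}$. Differentiating $V$ and $g$ gives (11) with the right-hand sides evaluated at $\theta^k$. They change by $O(\varepsilon)$ during the step, since $\xi$ moves by at most $\rho^2$. Finally, $\dot v=\alpha$ because the weights sum to one. ∎

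#### A.1.4 The trajectory

**Lemma 5.** Every iterate with $t_k\le t_*$ is regular and has $v=\alpha t_k$. If $8N\le t_k\le t_*$, then $Y_b(\theta^k)\ge0.98$.

*Proof.* We use induction. Suppose that $\theta^0,\dots,\theta^k$ are regular and $t_{k+1}\le t_*$. Lemma 4 then applies throughout $[0,t_{k+1}]$ and gives $v=\alpha t$. We derive bounds on this interval that imply regularity of $\theta^{k+1}$.

**The feedback variables.** By (11), $\dot Q=O(1)$. Hence $Q-\zeta$ increases whenever it is at most $0$, and decreases whenever it is at least $\rho$. It remains in $[0,\rho]$.

Next, $|\dot u^b|=O(\Lambda_1m^4)<1/\varepsilon$. If $\sigma-u^b\ge3\varepsilon/2$ at some time, then $\sigma-u^b\ge\varepsilon$ at the start of that step. By (10) and (11), $\dot\sigma\le-1/\varepsilon$, so the difference decreases. The opposite sign is symmetric. The difference starts at zero, so
$$|\sigma-u^b|\le3\varepsilon/2,\qquad U=u^b+\varepsilon\dot\sigma+O(\varepsilon).$$

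To remove the term $\varepsilon\dot\sigma$, set
$$\tilde p=(p_1,\ p_2-\varepsilon\sigma),\qquad\tilde z_j=z_j-\varepsilon m^4\chi_j(p)\sigma.$$
These differ from $p$ and $z_j$ by $O(\varepsilon)$ and $O(\varepsilon m^4)$, respectively. The gates have disjoint supports, $u^b-\bar u=O(m^{-2})$, and $\varepsilon\le m^{-16}$. Thus (11) gives
$$\dot{\tilde p}_1=\tilde p_2+O(m^{-2}),\qquad\dot{\tilde p}_2=-\tilde p_1+(1-\|\tilde p\|^2)\tilde p_2+O(m^{-2}),\tag{13}$$
$$\dot{\tilde z}_j=m^2\chi_j(p)^2\big(G_j^b(z)-\tilde z_j\big)+O(m^{-2}).\tag{14}$$

**The oscillator.** Put $E=\|\tilde p\|^2-1$ and $\tilde E=Ee^{\tilde p_1\tilde p_2}$. Equation (13) yields
$$\dot{\tilde E}=-\big[1+E(1+\tilde p_1\tilde p_2)\big]\tilde E+O(m^{-2}).$$
The induction hypothesis gives $|E|\le0.2$, so the bracket exceeds $1/2$. Since $E(0)=O(\varepsilon)$, it follows that $E=O(m^{-2})$ uniformly in time.

By (13), the angle of $\tilde p$ then has derivative $1+O(m^{-2})$. In particular:

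- each revolution takes time at most $7$;
- crossing a sector takes time at least $2/m$;
- $\chi_j(p)$ vanishes unless $\tilde p$ is in sector $j$;
- $\chi_j(p)=1$ for time at least $1/m$ during each crossing of sector $j$.

**The registers.** We claim that at the start of revolution $n$, counted from zero, both registers equal $s_n(b)$ up to $O(m^{-2})$ in each coordinate. The constant is independent of $n$. The claim holds for $n=0$.

Suppose it holds for revolution $n$. In sectors $0,\dots,m$, the gates of $z''$ are closed, so $z''$ drifts by only $O(m^{-2})$. Hence $\Pi_{s_n(b)}(z'')=1$, and the target for $z'$ in (14) is exactly $s_{n+1}(b)$.

Solving this scalar linear equation shows that each coordinate of $z'$ ends its sector within $3e^{-m}+O(m^{-2})$ of its target. This bound does not depend on the constant in the claim. While being written, the coordinate is a convex combination of its old value and its target, up to $O(m^{-2})$. It drifts by $O(m^{-2})$ before it is next written.

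In sectors $m+1,\dots,2m$, we therefore have $\Pi_{s_{n+1}(b)}(z')=1$. The same argument writes $s_{n+1}(b)$ into $z''$, which proves the claim.

Since $m^{-2}=o(\beta)$, we obtain three facts:

- $\|z\|_\infty\le1+\beta$ at all times;
- at all times, at least one register is within $\beta$ of a visited state in the maximum norm;
- in sector $0$ of revolution $n$, both registers are within $\beta$ of $s_n(b)$.

**The memory.** By the second fact, every unvisited $s$ satisfies $q_s\le-1+2m\beta<0$. Equation (12) keeps its coordinate at zero. Since $\eta_k\Gamma\le1$ and $q_s\le1.01$, all memory coordinates are nondecreasing and remain in $[0,1.01]$. This completes the induction.

Finally, $q_{s_n(b)}\ge0.99$ throughout sector $0$ of revolution $n$. The steps contained in this crossing have total length at least $1/m$, and $\Gamma\ge m^2/2$. By (12), they raise $y_{s_n(b)}$ to at least $0.99(1-e^{-m/2})\ge0.98$. Revolutions $0,\dots,N$ finish by time $7(N+1)\le8N$, which proves the second assertion. ∎

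#### A.1.5 Proof of Theorem 1

Set $\tau_*=Lt_*$. Then $B\le\tau_*\le B\,\mathrm{poly}(m)$.

**Case $\tau_T\le\tau_*$.** By Lemma 5, both outputs satisfy $\|\xi\|\le m$ and $v\le\alpha t_*$. Every loss is then at least $\psi(1)=1/2$. By (9),
$$F(\theta)\ge\frac12\ge\frac{LR^2}{B\,\mathrm{poly}(m)}.$$

**Case $\tau_T>\tau_*$.** We first show that later steps cannot erase the memory. Let $k$ be the last index with $t_k\le t_*$. Then $t_k>t_*-1/L$, so $A-\alpha v^k\le\Lambda+1$.

Form $\theta^\circ$ from $\theta^k$ by increasing $v$ by $3\Lambda/\alpha$. If a constraint of $\mathcal K$ is violated, also raise the corresponding $y_s$ to $q_s$. That state is visited, and its new value is at most $1.01$.

Thus $\theta^\circ$ lies in $\mathcal K$. By (5), it also lies in $\mathcal K_i$ for every type $i$ that occurs. All arguments of $\psi$ in (8) are negative at $\theta^\circ$. Hence every training loss vanishes there. Moreover,
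$$\|\theta^k-\theta^\circ\|\le1.01\rho+\frac{\rho\sqrt N}{200}\le\frac{\rho\sqrt N}{100},\qquad Y_b(\theta^\circ)\ge0.98.$$

By (3), all later iterates remain within this distance of $\theta^\circ$, whatever their weights. The linear function $Y_b$ has gradient norm $1/(\rho\sqrt N)$ in $\theta$. Together with Lemma 5, this gives $Y_b\ge0.97$ at every iterate from time $8N$ onward.

Earlier iterates have $Y_b\ge0$ and carry at most a fraction $0.09$ of the weight in $\bar\theta^T$. Both outputs therefore satisfy $Y_b(\theta)\ge0.85$.

If type $i$ is absent, then $\mathcal K_i\subset\{Y_b\le0.8\}$, so $\operatorname{dist}(\theta,\mathcal K_i)\ge\rho\sqrt N/20$. At least $B/2$ types are absent. Using (9),
$$F(\theta)\ge\frac B2\cdot\frac1{8M}\cdot\frac{\rho^2N}{800}\ge\frac{LR^2B}{M\,\mathrm{poly}(m)}.$$
Choosing $C$ sufficiently large proves the theorem. ∎

### A.2 Upper Bound

Rescale so that $L=R=1$, and put $h_t=\sum_iw_{i,t}f_i$. By (3), all iterates lie in the unit ball around $\theta^*$, and $\sum_t\eta_th_t(\theta^t)\le1/2$. For the weights (2), $h_t\ge\widehat F/\kappa$. Convexity then gives the stated bound on $\widehat F(\bar\theta^T)$.

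**Compression.** Fix a sample, a run, and a convex combination $\theta$ of its iterates. Let $0<\lambda\le1/2$ and $\gamma=\lambda^2/9$. Draw independent Poisson variables $n_{i,t}$ with means $\eta_tw_{i,t}/\gamma$, and define
$$\tilde\theta^0=\theta^0,\qquad\tilde\theta^{t+1}=\tilde\theta^t-\gamma\sum_in_{i,t}\nabla f_i(\tilde\theta^t).$$
The conditional mean of this update is a gradient step on $h_t$. By Lemma 1, its conditional variance is at most $2\gamma\eta_th_t(\tilde\theta^t)$. Equation (3) gives
$$2(1-\gamma)\sum_t\eta_t\,\mathbb Eh_t(\tilde\theta^t)\le1.$$
Nonexpansiveness now implies $\mathbb E\|\tilde\theta^t-\theta^t\|^2\le2\gamma$ for every $t$.

Independently draw $\lceil1/\gamma\rceil$ time indices according to the coefficients of $\theta$. Let $\theta'$ be the mean of the corresponding $\tilde\theta^t$. Sampling the original iterates would have mean squared error at most $\gamma$, so
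$$\mathbb E\|\theta'-\theta\|^2\le2\gamma+4\gamma=6\gamma.$$
By Markov's inequality, some outcome has both $\|\theta'-\theta\|^2\le18\gamma$ and $\sum_{i,t}n_{i,t}\le3\tau_T/\gamma$. For this outcome, Lemma 1 gives
$$\big|\sqrt{f(\mathbf x;\theta)}-\sqrt{f(\mathbf x;\theta')}\big|\le\lambda\qquad\text{for all }\mathbf x.\tag{15}$$

Put $k=\lceil27(1+\tau_T)/\lambda^2\rceil$. Given $\lambda$, the point $\theta'$ is determined by two lists and the samples they name. The first contains at most $k$ sample indices, each marked according to whether it ends a step. The second contains at most $k$ prefix lengths of the first. For $k\le M/2$, there are at most $(2M+1)^k(k+2)^k\le M^{4k}$ such descriptions.

**Concentration.** Fix a description and condition on the samples it names. At least $M/2$ other samples are independent of $\theta'$. Let $P$ and $\widehat P$ be the population and empirical distributions. The multiplicative Chernoff bound gives, with probability at least $1-e^{-\ell}$,
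$$P\big(\sqrt{f(\cdot;\theta')}>2\lambda\big)\le4\widehat P\big(\sqrt{f(\cdot;\theta')}>2\lambda\big)+\frac{16\ell}M.$$

Take $\ell=(4k+3)\log M$. Apply a union bound over all descriptions, all $k\le M/2$, and all $\lambda_j=2^{-j}$ with $1\le j\le J=\lceil\log_2M\rceil$. The failure probability is at most $1/M$. On the remaining event, (15) shows that every run and every $\theta$ satisfy
$$P\big(\sqrt{f(\cdot;\theta)}>3\lambda_j\big)\le4\widehat P\big(\sqrt{f(\cdot;\theta)}>\lambda_j\big)+O\Big(\frac{(1+\tau_T)\log M}{\lambda_j^2M}\Big).\tag{16}$$
When $k>M/2$, this holds trivially with a suitable absolute constant.

**Summing the levels.** We have $f(\mathbf x;\theta)\le1/2$ on the unit ball around $\theta^*$. For $0\le s\le1$,
$$s^2\le9\lambda_J^2+36\sum_{j=1}^J\lambda_j^2\mathbf 1\{s>3\lambda_j\},\qquad\sum_{j=1}^J\lambda_j^2\mathbf 1\{s>\lambda_j\}\le\tfrac43s^2.$$
Multiplying (16) by $36\lambda_j^2$ and summing over $j$ proves Theorem 2. ∎

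### A.3 Uniform Weights and Fixed Endpoints

(i) Take $L=R=1$ and write $\bar\theta=\bar\theta^M$. Let $\bar\theta_{(i)}$ be the output when the term $f_i/M$ is deleted from the objective. Put $D_i=\|\bar\theta-\bar\theta_{(i)}\|$. Nonexpansiveness and the Cauchy–Schwarz inequality give
$$D_i^2\le\Big(\frac1M\sum_{t<M}\|\nabla f_i(\theta^t)\|\Big)^2\le\frac2M\sum_{t<M}f_i(\theta^t).$$
By (3), the average of $D_i^2$ over $i$ is at most $1/M$, and $\widehat F(\bar\theta)\le1/(2M)$.

Lemma 1 implies $f(\mathbf x;\theta)\le2f(\mathbf x;\theta')+\|\theta-\theta'\|^2$. Since $\bar\theta_{(i)}$ is independent of $\mathbf x_i$,
$$\mathbb EF(\bar\theta)\le2\,\mathbb Ef_i(\bar\theta_{(i)})+\mathbb ED_i^2\le4\,\mathbb Ef_i(\bar\theta)+3\,\mathbb ED_i^2.$$
Averaging over $i$ gives the bound $5/M$.

(ii) Let $\Psi(\ell)=\int_0^\ell\Phi(\min\{1,s/D\})\,ds$. This function is convex and nondecreasing, with $\Psi(0)=0$ and $\Psi(\ell)\ge\ell$. The losses $\Psi\circ f$ are therefore convex, vanish at $\theta^*$, and dominate $f$.

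Their gradients are $\Psi'(f)\nabla f$. The function $\Psi'$ is $K/D$-Lipschitz and is constant above $D$. Also, $\|\nabla f\|^2\le2LD$ wherever $f\le D$. Hence these gradients are $(\kappa+2K)L$-Lipschitz.

The stated update is uniform gradient descent on the losses $\Psi\circ f$ with step size $1/L'$. Part (i) completes the proof. ∎
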